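# A Score-Based Approach To Minimax Estimation of Pairwise Label Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantification asks how accurately the members of each class can be counted when no individual label is observed. In this paper, we ask the same question about statistics of *pairs* of labels, such as the size of a cut in a network or a kernel discrepancy between two groups. We make two contributions. First, we present a quadratic estimator, QUASE, built from mixture score functions and one semidefinite program. For any fixed number of classes, it is minimax up to a constant factor for every pairwise statistic and every collection of class densities. The same argument shows that quadratic estimators are minimax, up to a universal constant, for every quadratic functional of a Gaussian mean in a quadratically convex orthosymmetric set. This removes the restriction to diagonal functionals in the theory of Donoho and Nussbaum. Second, we show that the phenomenon ends at degree two. For an explicit cubic statistic of $n$ binary labels, estimators of order $o(\log n)$ can miss the minimax risk by an unbounded factor.

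## 1 Introduction

Most summaries of a labeled population are computed as if the labels were available. Often they are not, and each unit supplies only a covariate, a classifier's output or a privatized report. **Quantification** studies the simplest summary in this situation, the class proportions.

Many useful summaries depend on two labels at a time. For example, suppose that a health agency knows who has been in contact with whom, and sees symptoms but no diagnoses. It wants the number of contacts that join a sick person to a healthy one. Homophily, modularity, kernel-target alignment and the maximum mean discrepancy between two groups are built from sums of the same kind. We call these sums **pairwise statistics**.

Our objective is to determine the minimax risk of an arbitrary pairwise statistic, and to attain it efficiently. The Introduction reviews earlier work. The Methodology section constructs the estimator. The Theoretical Results section proves its optimality and describes the limits of that result. The Examples section treats graphs and local privacy, and the longer proofs are in the Appendix.

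### 1.1 Two Literatures

The first relevant literature builds unbiased substitutes for missing labels. Such substitutes appear in compound decision theory [Hannan and Robbins, 1955], in adjusted counting [Forman, 2008], and in locally private estimation of U-statistics [Bell et al., 2020]. Ghazi et al. [2023] give upper and lower bounds for private pairwise statistics in which one kernel is applied to every pair.

Our starting point is Chow [2022]. That work shows that the best substitute is the score of a mixture of the class densities. Its within-class variance is the gap between two inverse Fisher informations, $\mathcal I(\gamma)^{-1}-\mathcal I(\gamma;\mathrm{Cat})^{-1}$. The matching lower bound comes from tilting each class density along the same score. Chow considers only the class proportions of a population.

The second literature asks when a simple class of estimators is minimax. For *linear* functionals there are general answers [Donoho and Liu, 1991; Juditsky and Nemirovski, 2009]. Polyanskiy and Wu [2019] extend them to sums $\sum_i h(\theta_i)$ of fixed hidden parameters. None of these results allows interactions between units.

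### 1.2 Existing Results for Quadratic Functionals

For a Gaussian mean in a quadratically convex orthosymmetric set, Donoho and Nussbaum [1990] developed the theory of quadratic estimators of *diagonal* functionals $\sum_j q_j\theta_j^2$. Fan [1991] obtained minimax rates for such functionals. Without quadratic convexity, quadratic estimators can have the wrong rate [Cai and Low, 2005]. Juditsky and Nemirovski [2020] construct estimators of general quadratic forms by convex programming, but their general near-optimality guarantees concern linear forms.

These works leave a natural question, which to our knowledge has remained open even for a mean in a box. Is a quadratic estimator always within a dimension-free factor of minimax for a quadratic target? In the diagonal case, hard priors can perturb the coordinates independently. A general form calls for prescribed correlations among many coordinates, all of which must stay in the parameter set.

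### 1.3 Our Contribution

We answer this question affirmatively, both for hidden labels and for Gaussian means. The root minimax risk equals, up to constants, the value of an explicit convex program. Its solution defines the **Quadratic Adjusted Score Estimator (QUASE)**. The bounds hold at every sample size and contain no logarithmic factors.

We also prove that the scope of the result is necessary in two respects. It fails for cubic statistics, and its constant must grow polynomially with the number of classes.

## 2 Methodology

We first fix notation and describe the label substitutes. We then state the procedure, explain how to compute it, and bound its risk.

### 2.1 Notation

There are $n$ units with fixed, unknown labels $\theta_i\in\{0,\dots,m\}$. Write $k=m+1\ge2$. We observe independent $X_i\sim p_{i,\theta_i}$. The densities are known, may differ between units, and are otherwise arbitrary. A pairwise statistic is a function
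$$H(\theta)=\sum_i h_i(\theta_i)+\sum_{i<i'}h_{ii'}(\theta_i,\theta_{i'}).$$
The risk of an estimator $T$ is $R(T)=\sup_\theta\mathbb E_\theta(T-H(\theta))^2$, and $R^*=\inf_T R(T)$. By Jensen's inequality, randomized estimators can be ignored.

A **body** is a set $K=\{z\in\mathbb R^N:(z_1^2,\dots,z_N^2)\in\mathcal T\}$. Here $\mathcal T\subset\mathbb R_+^N$ is compact, convex, closed under decreasing coordinates, and contains a strictly positive point. These are the quadratically convex orthosymmetric sets. They include boxes, products of Euclidean balls, and weighted $\ell_p$ balls with $p\ge2$.

Let $|\cdot|$ be the Euclidean norm, and let $x_j,y_l,g_j$ range over vectors in Euclidean spaces of any dimension. Define two sets of $N\times N$ matrices:
$$\mathcal U_K=\big\{(\langle x_j,y_l\rangle)_{jl}:\ (|x_j|)_j\in K,\ (|y_l|)_l\in K\big\},$$
$$\mathcal V_K=\big\{(\langle g_j,y_l\rangle)_{jl}:\ \textstyle\sum_j|g_j|^2\le1,\ (|y_l|)_l\in K\big\}.$$
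They are compact, because dimension $2N$ suffices. They are convex, as one sees by taking direct sums with weights $\sqrt t$ and $\sqrt{1-t}$. Put
$$\|a\|_K=\max_{z\in K}\langle a,z\rangle,\qquad \|M\|_{K,K}=\max_{U\in\mathcal U_K}\langle M,U\rangle,\qquad \|M\|_{2,K}=\max_{V\in\mathcal V_K}\langle M,V\rangle.$$
Using one-dimensional vectors shows that
$$|z^\top Mz|\le\|M\|_{K,K},\qquad |Mz|\le\|M\|_{2,K}\qquad(z\in K).\tag{1}$$

### 2.2 Mixture Scores: Further Details

Let $\mathbb E_0$ denote expectation when the labels are independent and uniform. For unit $i$, the map
$$g\mapsto\mathbb E_0\big[\mathbb E_0[g(\theta_i)\mid X_i]\mid\theta_i\big]$$
is a positive semidefinite contraction that fixes constants. Choose an orthonormal eigenbasis of the $m$-dimensional space of mean-zero functions of $\theta_i$.

Doing this for every unit gives $N=nm$ functions $\varphi_j$, with eigenvalues $\lambda_j\in[0,1]$. They are grouped into one **block** per unit. Within a block, $\sum_j\varphi_j(y)^2=m$ for every label $y$. Hence the vector $\varphi=\varphi(\theta)$ lies in the body
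$$K=\{z\in\mathbb R^N:\text{every block of }z\text{ has norm at most }\sqrt m\}.$$
Every pairwise statistic can be written as
$$H=c+a^\top\varphi+\varphi^\top A\varphi,$$
where $A$ is symmetric with zero diagonal blocks. We also write $H(z)=c+a^\top z+z^\top Az$. With two classes coded as $\pm1$, we have $\varphi=\theta$ and $K=[-1,1]^n$.

Call a coordinate $j$ **informative** if $\lambda_j>0$. For such a $j$ in block $i$, define
$$s_j=\mathbb E_0[\varphi_j\mid X_i],\qquad f_j=s_j/\lambda_j,\qquad \xi_j=f_j-\varphi_j,\qquad v_j=1/\lambda_j-1.$$
For the other coordinates, set all four to zero. This agrees with the definition of $s_j$, whose second moment is $\lambda_j$. Finally, let $W=\operatorname{diag}(w_j)$ with $w_j=\sqrt{kv_j}$.

The vector $s$ is the mixture score at the uniform distribution. On informative coordinates, $\operatorname{diag}(v_j)$ is Chow's matrix $\mathcal I^{-1}-\mathcal I_{\rm Cat}^{-1}$ in this basis. The next lemma restates the identities that we take from that work.

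**Lemma 2.1 (Score Identities).** *For informative $j,l$ in block $i$,*
$$\mathbb E[\xi_j\mid\theta_i]=0,\qquad \mathbb E_0[\xi_j\xi_l]=v_j\mathbb 1\{j=l\},\qquad \mathbb E_0[\xi_j\mid X_i]=v_js_j.$$
*Consequently, $\operatorname{Cov}_\theta(\xi)\preceq W^2$ for every $\theta$.*

The third identity drives our lower bound. It says that a change in the label distribution can be imitated, as far as $X_i$ is concerned, by tilting each class density while leaving the labels alone.

### 2.3 A Concise Description of QUASE

Substituting $f$ for $\varphi$ in $H$ gives an unbiased estimator. Its variance can be very large, so we replace $(a,A)$ by coefficients that are cheaper to estimate.

Call $(b,B)$ **admissible** if $B$ is symmetric with zero diagonal blocks, and all entries of $b$ and $B$ involving an uninformative coordinate vanish. Define
$$\Psi(b,B)=\|a-b\|_K+|Wb|+\|A-B\|_{K,K}+\|WB\|_{2,K}+\|WBW\|_F,\tag{2}$$
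and let $\rho(H)$ be its minimum over admissible pairs.

> **QUASE Procedure**
>
> **Step 1.** Diagonalize each unit's operator to obtain $\varphi$, $f$ and $W$. Expand $H$ to obtain $(c,a,A)$.
>
> **Step 2.** Find an admissible minimizer $(b,B)$ of (2).
>
> **Step 3.** Output $\widehat H=c+b^\top f+f^\top Bf$.

**Lemma 2.2 (Risk of QUASE).** *We have $\sqrt{R(\widehat H)}\le2\rho(H)$.*

### 2.4 Optimization Algorithm

Let $D$ range over block-scalar matrices $\operatorname{diag}(d_1I_m,\dots,d_nI_m)$. The two matrix norms in (2) are maxima over Gram matrices with trace constraints. Semidefinite duality gives, for symmetric $M$,
$$\|M\|_{K,K}=\min\{\operatorname{tr}D:\ -D\preceq M\preceq D\},$$
and for any $M$,
$$\|M\|_{2,K}=\min\Big\{\tfrac12(u+\operatorname{tr}D):\ \begin{pmatrix}uI&M\\M^\top&D\end{pmatrix}\succeq0\Big\}.$$
The other terms of (2) are sums of Euclidean norms. Step 2 is therefore one semidefinite program of size polynomial in $nm$, and it does not involve the data.

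### 2.5 Auxiliary Proofs

*Proof of Lemma 2.1.* The eigenvalue equation is $\mathbb E[s_j\mid\theta_i]=\lambda_j\varphi_j$, which is the first identity. It also gives $\mathbb E_0[s_js_l]=\mathbb E_0[\varphi_js_l]=\lambda_j\mathbb 1\{j=l\}$. Therefore
$$\mathbb E_0[\xi_j\xi_l]=\mathbb E_0[f_jf_l]-\mathbb E_0[\varphi_j\varphi_l]=v_j\mathbb 1\{j=l\}.$$
Next, $\mathbb E_0[\xi_j\mid X_i]=s_j/\lambda_j-s_j=v_js_j$.

Within a block, the $k$ conditional covariance matrices of $\xi$ average to $\operatorname{diag}(v_j)$. Each is thus at most $k\operatorname{diag}(v_j)$. Different blocks are independent. ∎

*Proof of Lemma 2.2.* By admissibility,
$$\widehat H-H=\big[(b-a)^\top\varphi+\varphi^\top(B-A)\varphi\big]+(b+2B\varphi)^\top\xi+\xi^\top B\xi.$$
By (1), the bracket is at most $\|a-b\|_K+\|A-B\|_{K,K}$ in absolute value. The second term has $L^2$ norm at most $|Wb|+2\|WB\|_{2,K}$.

The blocks of $\xi$ are independent and centered, and $B$ has zero diagonal blocks. With $\Sigma=\operatorname{Cov}_\theta(\xi)$, this gives
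$$\mathbb E_\theta(\xi^\top B\xi)^2=2\operatorname{tr}(B\Sigma B\Sigma)\le2\|WBW\|_F^2.\tag{3}$$
The triangle inequality completes the proof. ∎

## 3 Theoretical Results

We now show that no estimator improves on QUASE by more than a constant. We outline the argument, introduce the Gaussian model, and state two intermediate results. The main theorem then follows.

### 3.1 Derivation Roadmap

Following the information inequality method of Hodges and Lehmann [1951], we study the mean function $F$ of an arbitrary estimator. Small risk forces $F$ to be close to $H$. Through Chow's tilts, it also forces the first two weighted derivatives of $F$ to be small.

The main task is to replace $F$ by a quadratic polynomial with the same properties. We do this by averaging the Hessian of $F$ over a distribution built from the dual solution of (2).

This step borrows three devices: the reduction to a hardest rectangle of Donoho, Liu and MacGibbon [1990], Gaussian interpolation, and the inverse power series in Krivine's [1979] proof of Grothendieck's inequality. Raz and Tal [2019] use Gaussian vectors to probe second derivatives on the cube in a related way. Grothendieck's inequality also singles out degree two in quantum query complexity [Aaronson et al., 2016; Briët et al., 2022].

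### 3.2 Model Specification

We call the setting of Section 2 the **Label Regime**.

In the **Gaussian Regime**, $K\subset\mathbb R^N$ is any body and $W$ is any positive diagonal matrix. We observe $X\sim\mathcal N(\theta,W^2)$ with $\theta\in K$. The target is $H(\theta)=c+a^\top\theta+\theta^\top A\theta$ for any symmetric $A$. Every pair $(b,B)$ with $B$ symmetric is admissible, $\rho(H)$ is again the minimum of (2), and QUASE outputs
$$\widehat H=c+b^\top X+X^\top BX-\operatorname{tr}(WBW).$$

Lemma 2.2 holds here too. Its proof applies with $\varphi=\theta$ and $\xi=X-\theta$, once (3) is replaced by $\operatorname{Var}(\xi^\top B\xi)=2\|WBW\|_F^2$.

### 3.3 Intermediate Results

Say that $F\in C^2(\mathbb R^N)$ is an **$r$-surrogate** for a quadratic polynomial $H$ if, for every $z\in K$, the pair $(\nabla F(z),\nabla^2F(z))$ is admissible and
$$|F(z)-H(z)|\le r,\qquad |W\nabla F(z)|\le r,\qquad \|W\nabla^2F(z)W\|_F\le\sqrt2\,r.\tag{4}$$

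**Lemma 3.1 (Every Estimator Yields a Surrogate).** *Suppose $R(T)\le r^2$. In the Gaussian Regime, $H$ has an $r$-surrogate. In the Label Regime, the polynomial $z\mapsto H(z/2m)$ has an $r$-surrogate.*

The usual information inequality would bound these derivatives by the variance of $T$ under a prior on the labels. That variance includes the fluctuation of $H(\theta)$ itself, which can be far larger than $r^2$. The tilts avoid this loss because they are centered within each class.

**Lemma 3.2 (Quadratic Replacement).** *In either regime, if $H$ has an $r$-surrogate, then $\rho(H)\le40r$.*

Both lemmas are proved in the Appendix.

### 3.4 Main Result

**Theorem 3.3 (Minimax Optimality of QUASE).** *In the Label Regime, for every $n$, every collection of class densities and every pairwise statistic,*
$$\frac{\rho(H)}{160\,m^2}\ \le\ \sqrt{R^*}\ \le\ \sqrt{R(\widehat H)}\ \le\ 2\rho(H).$$
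*In the Gaussian Regime, for every $N$, $K$, $W$ and quadratic $H$,*
$$\frac{\rho(H)}{40}\ \le\ \sqrt{R^*}\ \le\ \sqrt{R(\widehat H)}\ \le\ 2\rho(H).$$

The comparison holds separately for each statistic and each collection of densities. In particular, an estimator tailored to one network or one kernel matrix gains at most a constant over QUASE.

Grothendieck's inequality is a special case. Take binary labels, uninformative observations, $a=0$ and a bipartite matrix $A$. The lower bound then implies $\|A\|_{K,K}\le160\max_\theta|\theta^\top A\theta|$, which is that inequality with a poor constant.

The next theorem marks the limits of Theorem 3.3. An estimator has **order $D$** if it is a sum of functions that each depend on at most $D$ of the $X_i$. Let $R_D$ be the smallest risk of such an estimator. QUASE has order two.

**Theorem 3.4 (Limits of Low-Order Estimation).** *There is a universal $c_0>0$ such that the following hold for all sufficiently large $n=2^d$.*

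*(a) Index binary labels $\theta_x\in\{\pm1\}$ by $x\in\mathbb F_2^d$, and let $H(\theta)=n^{-2}\sum_{x,y}\theta_x\theta_y\theta_{x+y}$. For each integer $1\le D\le\log n$, there is a binary symmetric channel, common to all units, for which*
$$R_D/R^*\ge c_0\,D\,n^{1/D}/\log n.$$

*(b) With $k=2n$ classes, there are class densities and a pairwise statistic for which $R_2/R^*\ge c_0\sqrt k/\log k$.*

The statistic in (a) comes from the linearity test of Blum, Luby and Rubinfeld [1993]. The ratio there diverges whenever $D=o(\log n)$. The proof is in the Appendix.

### 3.5 Proof of Main Result

*Proof of Theorem 3.3.* The upper bounds are Lemma 2.2. Let $T$ have finite risk $r^2$. In the Gaussian Regime, Lemmas 3.1 and 3.2 give $\rho(H)\le40r$.

For the Label Regime, note that (2) separates into a problem in $b$ and a problem in $B$. Thus $\rho(H)=\rho_1(a)+\rho_2(A)$, and each summand is positively homogeneous. The two lemmas now give
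$$\frac{\rho(H)}{4m^2}\le\frac{\rho_1(a)}{2m}+\frac{\rho_2(A)}{4m^2}=\rho\big(H(\cdot/2m)\big)\le40r.$$
Taking the infimum over $T$ proves both lower bounds. ∎

## 4 Examples

In this section the labels are $\pm1$, and $\asymp$ hides universal constants.

### 4.1 Cuts in Symmetric Networks

The cut size of a labeling is an affine function of $\theta^\top A\theta$, where $A$ is the adjacency matrix. For vertex-transitive graphs, the risk depends only on the spectrum, up to constants.

**Corollary 4.1 (Spectral Formula).** *Let $A$ be symmetric with zero diagonal, and invariant under a transitive group of permutations of the units. Let its eigenvalues be $\alpha_1,\dots,\alpha_n$. If all units share an informative channel with noise level $v$, then for $H=\theta^\top A\theta$,*
$$R^*\asymp\min_{t\ge0}\Big\{n^2t^2+nv\,(\|A\|_{\rm op}-t)_+^2+v^2\sum_j(|\alpha_j|-t)_+^2\Big\}.$$

*Proof.* Here $W=\sqrt{2v}\,I$. Cauchy–Schwarz gives $\|M\|_{K,K}\le n\|M\|_{\rm op}$ and $\|M\|_{2,K}\le\sqrt n\|M\|_{\rm op}$.

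Both are equalities when $M$ is symmetric and invariant. Indeed, the projection onto an eigenspace of largest absolute eigenvalue has constant diagonal. Its normalized rows $y_l$ satisfy $\sum_lM_{jl}y_l=\pm\|M\|_{\rm op}\,y_j$. Now take $x_j=\pm y_j$ and $g_j=\pm y_j/\sqrt n$.

By convexity, some minimizer $B$ of (2) is invariant. Put $t=\|A-B\|_{\rm op}$. Weyl's inequality gives $\|B\|_{\rm op}\ge\|A\|_{\rm op}-t$ and $\|B\|_F^2\ge\sum_j(|\alpha_j|-t)_+^2$. This proves the lower bound.

Conversely, soft-threshold the eigenvalues of $A$ at $t$ to get $B'$, and delete its diagonal to get $B$. Then $\|A-B\|_{\rm op}\le2t$, $\|B\|_{\rm op}\le2\|B'\|_{\rm op}$ and $\|B\|_F\le\|B'\|_F$. Theorem 3.3 finishes the proof. ∎

For instance, let the graph have degree $d\le n^{1/3}$, with all remaining eigenvalues $O(\sqrt d)$, and let $v=\sqrt{nd}$. The unbiased estimator and the best constant both have risk of order $n^2d^2$. QUASE has risk $O(n^2d)$.

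### 4.2 Local Privacy

Suppose that unit $i$ holds the bit $\theta_i$, and that the units run an interactive protocol with finitely many possible transcripts. The protocol is locally private if changing $\theta_i$ changes the probability of each transcript by a factor of at most $e^{\epsilon_i}$, where $\epsilon_i>0$.

**Corollary 4.2 (Optimal Private Protocol).** *For every pairwise statistic, the smallest risk over all such protocols is $\asymp\rho(H)^2$, computed with $v_i=1/\sinh^2(\epsilon_i/2)$. One round of randomized response followed by QUASE attains it.*

*Proof.* We use the known reduction to randomized response [Kairouz et al., 2015; Vadhan and Wang, 2021]. The probability of a transcript $\omega$ factors as $\prod_iq_i(\omega,\theta_i)$. Discard transcripts that never occur. Privacy then allows us to write
$$q_i(\omega,\cdot)=\sum_{x=\pm1}c_i(\omega,x)\,\mathrm{RR}_i(x\mid\cdot),\qquad c_i\ge0,$$
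where $\mathrm{RR}_i$ is $\epsilon_i$-randomized response.

The product of these channels is invertible, so $\sum_\omega\prod_ic_i(\omega,x_i)=1$ for every $x$. Hence the transcript can be simulated from randomized responses. For those channels $\lambda_i=\tanh^2(\epsilon_i/2)$, and Theorem 3.3 applies. ∎

## 5 Conclusion

We determined the minimax risk of every pairwise statistic of hidden labels, up to a factor that depends only on the number of classes. We did the same, with a universal constant, for every quadratic functional of a Gaussian mean in a quadratically convex orthosymmetric set. A quadratic estimator attains the risk in both cases, and no analogous statement holds for cubic statistics.

The worst ratio $R_2/R^*$ with $k$ classes lies between orders $\sqrt k/\log k$ and $k^4$, and we have not closed that gap. Our results also assume known class densities and, in the Gaussian Regime, direct observations.

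## 6 Appendix

### 6.1 Standard Facts

We use the following three facts.

**(F1)** [Sion, 1958]. Let $\Phi$ be continuous, concave in $u$ on a compact convex set, and convex in $b$ on a convex set. Then $\inf_b\max_u\Phi=\max_u\inf_b\Phi$.

**(F2)** (Gaussian interpolation). Let $\Phi$ be $C^2$ with bounded derivatives up to order two. Let $Y_t\sim\mathcal N(0,\Sigma_0+t\Sigma_1)$, where the covariance is positive semidefinite for $|t|\le1$. Then
$$\mathbb E\Phi(Y_1)-\mathbb E\Phi(Y_{-1})=\tfrac12\int_{-1}^1\mathbb E\langle\Sigma_1,\nabla^2\Phi(Y_t)\rangle\,dt.$$

**(F3)** (Gaussian integration by parts). Let $(\Gamma,Y)$ be centered and jointly Gaussian, and let $\Phi$ be $C^1$ with bounded gradient. Then $\mathbb E[\Gamma\Phi(Y)]=\sum_l\operatorname{Cov}(\Gamma,Y_l)\,\mathbb E\,\partial_l\Phi(Y)$.

### 6.2 Proof of Lemma 3.1

**Gaussian Regime.** Let $F(z)=\mathbb E_zT$. Since $T$ is square integrable under one Gaussian shift, $F$ is finite and smooth on $\mathbb R^N$. On $K$, we have $|F-H|\le r$.

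Fix $z\in K$ and put $\zeta=W^{-1}(X-z)$. Differentiating the density gives
$$W\nabla F=\mathbb E_z[(T-H(z))\zeta],\qquad W\nabla^2F\,W=\mathbb E_z[(T-H(z))(\zeta\zeta^\top-I)].$$
Pair these with a unit vector $u$ and with a symmetric matrix $M$ of unit Frobenius norm. Since $\operatorname{Var}(u^\top\zeta)=1$ and $\operatorname{Var}(\zeta^\top M\zeta)=2$, Cauchy–Schwarz yields (4).

**Label Regime.** For $z\in K/2m$, draw the labels independently with
$$\pi_{i,z}(y)=\frac1k\Big(1+\sum_{j\in\text{block }i}z_j\varphi_j(y)\Big).$$
The inner sum is at most $\frac{\sqrt m}{2m}\sqrt m=\frac12$ in absolute value. Thus $\pi_{i,z}\ge1/(2k)$.

Under this prior, $\mathbb E_z\varphi=z$ and $\mathbb E_zH(\theta)=H(z)$. The density of $X_i$ relative to its law under $\mathbb E_0$ is $1+\sum_jz_js_j$, with the sum over block $i$. Hence $F_0(z)=\mathbb E_zT$ is a polynomial that is affine in each block and does not depend on uninformative coordinates. Its derivatives are therefore admissible, and $|F_0-H|\le r$ on $K/2m$.

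For $j$ in block $i$ with $v_j>0$, define
$$\eta_j=\frac{\xi_j}{\sqrt{v_j}\;k\,\pi_{i,z}(\theta_i)},$$
and set $\eta_j=0$ otherwise. The blocks of $\eta$ are independent, both unconditionally and given $\theta$. By Lemma 2.1 and the bound on $\pi_{i,z}$,
$$\mathbb E_z[\eta\mid\theta]=0,\qquad \mathbb E_z[\eta\eta^\top]\preceq2I.$$
The third identity of that lemma gives, for square-integrable $g$,
$$\mathbb E_z[g(X_i)\eta_j]=\sqrt{v_j}\,\mathbb E_0[g(X_i)s_j]=\sqrt{v_j}\,\partial_j\mathbb E_zg(X_i).$$

Apply this in one block, and then in two different blocks. Conditional centering lets us subtract $H(\theta)$ from $T$, so
$$\sqrt{v_j}\,\partial_jF_0=\mathbb E_z[(T-H(\theta))\eta_j],\qquad \sqrt{v_jv_l}\,\partial_{jl}F_0=\mathbb E_z[(T-H(\theta))\eta_j\eta_l],$$
where $j$ and $l$ lie in different blocks.

For a unit vector $u$, we have $\mathbb E_z(u^\top\eta)^2\le2$. For symmetric $M$ with zero diagonal blocks, the computation in (3) gives $\mathbb E_z(\eta^\top M\eta)^2\le8\|M\|_F^2$. By Cauchy–Schwarz,
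$$|W\nabla F_0|\le\sqrt{2k}\,r,\qquad \|W\nabla^2F_0W\|_F\le\sqrt8\,k\,r.$$
Since $k/(2m)^2\le1/2$, the function $F(z)=F_0(z/2m)$ is an $r$-surrogate for $H(z/2m)$. ∎

### 6.3 Proof of Lemma 3.2

Write $\rho(H)=\rho_1(a)+\rho_2(A)$ as in Section 3.5. We use only that admissibility consists of symmetry and the vanishing of prescribed entries.

**Step 1: The linear part.** By (F1), there is $x\in K$ such that $\rho_1(a)\le\langle a-b,x\rangle+|Wb|$ for all admissible $b$. Take $b=\frac12\int_{-1}^1\nabla F(tx)\,dt$. Then $|Wb|\le r$, and
$$\langle a-b,x\rangle=\tfrac12\big[(H-F)(x)-(H-F)(-x)\big]\le r.$$
Thus $\rho_1(a)\le2r$.

**Step 2: Duality and reduction to a box.** By (F1), there are $U\in\mathcal U_K$ and $V\in\mathcal V_K$ such that
$$\rho_2(A)\le\langle A-B,U\rangle+\langle WB,V\rangle+\|WBW\|_F\quad\text{for every admissible }B.\tag{5}$$
It suffices to construct one $B$ for which the right side is small.

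Write $U_{jl}=\langle x_j,y_l\rangle$ and $V_{jl}=\langle g_j,y'_l\rangle$. Put
$$\tau_j=\big(\tfrac13(|x_j|^2+|y_j|^2+|y'_j|^2)\big)^{1/2}.$$
Since $\mathcal T$ is convex and closed downward, $\prod_j[-\tau_j,\tau_j]\subset K$.

Let $\mathcal U$ and $\mathcal V$ be the two matrix classes for the cube $[-1,1]^N$. Rescaling the vectors gives
$$U_{jl}=3\tau_j\tau_l\widetilde U_{jl},\qquad V_{jl}=\sqrt3\,\tau_l\widetilde V_{jl},\qquad \widetilde U\in\mathcal U,\quad\widetilde V\in\mathcal V,$$
with $0/0=0$. Because $A-B$ is symmetric, we may replace $U$ and $\widetilde U$ by their symmetric parts.

The class $\mathcal U$ is closed, convex, invariant under negation, and contains the all-ones matrix. Taking tensor products of vectors shows that $\mathcal U\circ\mathcal U\subset\mathcal U$ and $\mathcal V\circ\mathcal U\subset\mathcal V$, where $\circ$ is the entrywise product. In either class, the vectors required to have norm at most one may be taken to have norm exactly one, by adding orthogonal components.

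**Step 3: Correcting the correlations in advance.** Let $\sigma=\sin(3/4)>0.68$. Write $\arcsin u=\sum_{p\ge0}\gamma_pu^{2p+1}$, with $\gamma_p>0$. Then $\operatorname{arcsinh}u=\sum_p(-1)^p\gamma_pu^{2p+1}$. Define
$$S=\sum_{p\ge0}(-1)^p\gamma_p\sigma^{2p+1}\,\widetilde U^{\circ2p},\qquad C=S\circ\widetilde U.$$
The absolute values of the coefficients sum to $3/4$. Hence $S$ and $C$ are symmetric members of $\frac34\mathcal U$, and $\widetilde V\circ S\in\frac34\mathcal V$.

Moreover, $C_{jl}=\operatorname{arcsinh}(\sigma\widetilde U_{jl})$. It follows that
$$0<S_{jl}\le\sigma,\qquad \frac{\sinh C_{jl}}{C_{jl}}=\frac{\sigma}{S_{jl}},\tag{6}$$
where $\sinh(0)/0=1$.

**Step 4: A random point of the box.** Write $\frac43C_{jl}=\langle\bar x_j,\bar y_l\rangle$ with unit vectors. The families $(\bar x_j,\bar y_j)/\sqrt2$ and $(\bar y_j,\bar x_j)/\sqrt2$ have a common Gram matrix $P$ with unit diagonal. Since $C$ is symmetric, their cross Gram matrix is $\frac43C$. Therefore
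$$\begin{pmatrix}\frac34P&tC\\tC&\frac34P\end{pmatrix}\succeq0$$
for $t=\pm1$, and hence for all $|t|\le1$.

Draw $t$ uniformly from $[-1,1]$. Given $t$, let $(Y,Y')$ be centered Gaussian with this covariance. Next, write $(\widetilde V\circ S)_{jl}=\frac34\langle\bar g_j,h_l\rangle$ with $\sum_j|\bar g_j|^2\le1$ and $|h_l|=1$. Let $\zeta,\zeta'$ be further independent standard Gaussian vectors, and set
$$G_j=Y_j+\tfrac12\langle h_j,\zeta\rangle,\qquad G'_j=Y'_j+\tfrac12\langle h_j,\zeta'\rangle,\qquad \Gamma_j=\langle\bar g_j,\zeta'\rangle,$$
$$Z_j=\tfrac12\tau_j(\sin G_j+\sin G'_j).$$

The point $Z$ always lies in $K$. Given $t$, the pair $(G,G')$ is exchangeable, each of its coordinates has variance one, and
$$\operatorname{Cov}(G_j,G'_l)=tC_{jl},\qquad \operatorname{Cov}(\Gamma_j,G_l)=0,\qquad \operatorname{Cov}(\Gamma_j,G'_l)=\tfrac23\widetilde V_{jl}S_{jl}.\tag{7}$$

**Step 5: The matrix $B$.** Define
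$$B_{jl}=\frac{e}{2\sigma}\,S_{jl}\,\mathbb E\big[\partial_{jl}F(Z)\cos G_j\cos G'_l\big].\tag{8}$$
Exchangeability makes $B$ symmetric, and $B$ inherits the required zeros from $\nabla^2F$. So $B$ is admissible.

Given $t$, we have $\mathbb E[\cos G_j\cos G'_l\mid t]=e^{-1}\cosh(tC_{jl})$. Averaging over $t$ and using (6) gives $\mathbb E[\cos G_j\cos G'_l]=\sigma/(eS_{jl})$. Since $\partial_{jl}H=2A_{jl}$, formula (8) returns $A$ when $F$ is replaced by $H$. With $\Delta=H-F$, we obtain
$$(A-B)_{jl}=\frac{e}{2\sigma}\,S_{jl}\,\mathbb E\big[\partial_{jl}\Delta(Z)\cos G_j\cos G'_l\big].\tag{9}$$

**Step 6: The three terms of (5).** Apply (F2) to $\Delta(Z)$ as a function of $(G,G')$. Only the cross covariance depends on $t$, so
$$\mathbb E[\Delta(Z)\mid t=1]-\mathbb E[\Delta(Z)\mid t=-1]=\frac12\sum_{j,l}C_{jl}\tau_j\tau_l\,\mathbb E\big[\partial_{jl}\Delta(Z)\cos G_j\cos G'_l\big].$$
By (9) and $C=S\circ\widetilde U$, the right side equals $\frac{\sigma}{3e}\langle A-B,U\rangle$. The left side is at most $2r$. Hence
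$$\langle A-B,U\rangle\le\frac{6e}{\sigma}\,r\le24r.$$

Next, apply (F3) conditionally on $t$, using (7) and (8):
$$\mathbb E\sum_j\Gamma_jw_j\cos G_j\,\partial_jF(Z)=\frac13\sum_{j,l}w_j\tau_l\widetilde V_{jl}S_{jl}\,\mathbb E\big[\partial_{jl}F(Z)\cos G_j\cos G'_l\big]=\frac{2\sigma}{3\sqrt3\,e}\langle WB,V\rangle.$$
By (4), the left side is at most $r\,\mathbb E|\Gamma|\le r$. Hence
$$\langle WB,V\rangle\le\frac{3\sqrt3\,e}{2\sigma}\,r\le11r.$$

Finally, (6) and (8) give $|B_{jl}|\le\frac e2\,\mathbb E|\partial_{jl}F(Z)|$. By Minkowski's inequality,
$$\|WBW\|_F\le\frac e2\sqrt2\,r\le2r.$$

Substituting into (5) gives $\rho_2(A)\le37r$. With Step 1, $\rho(H)\le39r\le40r$. ∎

### 6.4 Proof of Theorem 3.4

We use the low-degree likelihood ratio method [Hopkins, 2018]. Suppose that under a prior $Q$, the $X_i$ are independent and $\mathbb E_QH^2\le1/16$. Suppose that $H=1$ under a second prior $P$. Let $L$ be the likelihood ratio of the data under $P$ to the data under $Q$. Let $L^{\le D}$ be its projection in $L^2(Q)$ onto functions of order $D$.

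If $\|L^{\le D}\|\le2$ and $T$ has order $D$ and risk $r^2$, then
$$1-r\le\mathbb E_PT=\mathbb E_Q[L^{\le D}T]\le2\big(r+\tfrac14\big).$$
These conditions therefore imply
$$R_D\ge1/36.\tag{10}$$

Below, $\chi_\alpha$ for $\alpha\in\mathbb F_2^d$ are the characters of $\mathbb F_2^d$. We also use that the largest absolute value of $n$ centered sub-Gaussian variables with variance proxy $1/\mu$ has second moment $O(\log n/\mu)$.

**Part (a).** Let $\mu=(D/e)\,n^{1/D}$, so that $D\le\mu\le n$. Let $X_x\in\{\pm1\}$ have mean $\epsilon\theta_x$, where $\epsilon^2=\mu/n$. With $u_\alpha=n^{-1}\sum_x\theta_x\chi_\alpha(x)$, we have
$$|u|=1,\qquad H=\sum_\alpha u_\alpha^3.$$

The estimate $\widehat u_\alpha=(n\epsilon)^{-1}\sum_xX_x\chi_\alpha(x)$ is unbiased. By Hoeffding's lemma, its error has variance proxy $1/\mu$. Let $u'$ be a point of the Euclidean unit ball nearest to $\widehat u$ in $\ell_\infty$. Then
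$$\Big|\sum_\alpha(u_\alpha'^{\,3}-u_\alpha^3)\Big|\le3\|u'-u\|_\infty\le6\|\widehat u-u\|_\infty.$$
Thus $R^*=O(\log n/\mu)$.

Let $Q$ be uniform on labelings. Since $|H|\le\|u\|_\infty$, we have $\mathbb E_QH^2=O(\log n/n)$. Let $P$ choose $\theta=\chi_\alpha$ with $\alpha$ uniform, so that $H=1$.

The Fourier coefficient of $L$ at a set $J$ of units is $\epsilon^{|J|}\mathbb 1\{\sum_{x\in J}x=0\}$. For $j\ge1$, at most $n^{j-1}/j!$ sets of size $j$ sum to zero. Hence
$$\|L^{\le D}\|^2\le1+\frac1n\sum_{j=1}^D\frac{\mu^j}{j!}\le1+\frac1n\Big(\frac{e\mu}{D}\Big)^D=2.$$
By (10), $R_D/R^*$ is at least a constant times $\mu/\log n$.

**Part (b).** Let the labels be pairs $(\delta_i,\alpha_i)\in\{\pm1\}\times\mathbb F_2^d$. Observe $X_i=(J_i,Y_i)$, where $J_i$ is uniform on $\mathbb F_2^d$. Given $J_i$, the sign $Y_i$ has mean $\epsilon\delta_i\chi_{\alpha_i}(J_i)$, with $\epsilon=n^{-1/4}$. Put
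$$u_\alpha=n^{-1}\sum_i\delta_i\mathbb 1\{\alpha_i=\alpha\},\qquad H=|u|^2.$$
This is a pairwise statistic, and $\|u\|_1\le1$.

The estimate $\widehat u_\alpha=(n\epsilon)^{-1}\sum_iY_i\chi_\alpha(J_i)$ is unbiased, with variance proxy $n^{-1/2}$. Let $u'$ be a point of the $\ell_1$ unit ball nearest to $\widehat u$ in $\ell_\infty$. Then $\big||u'|^2-|u|^2\big|\le4\|\widehat u-u\|_\infty$, so $R^*=O(\log n/\sqrt n)$.

Let $Q$ draw independent uniform labels. Then the $X_i$ are independent and uniform, and $\mathbb E_QH^2\le\mathbb E_QH=1/n$. Let $P$ give all units one uniformly chosen label, so that $H=1$.

The first-order part of $L$ vanishes. Its second-order part is the orthogonal sum $\epsilon^2\sum_{i<i'}Y_iY_{i'}\mathbb 1\{J_i=J_{i'}\}$. Hence
$$\|L^{\le2}\|^2=1+\binom n2\frac{\epsilon^4}{n}\le\frac32.$$
Now (10) and $k=2n$ give the claim. ∎
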